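# Block Coordinate Proximal Gradient Method for Nonconvex Problems: Convergence from One Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Wang, Yuan, Zeng, Zhang and Zhou for the cyclic Bregman block coordinate proximal gradient method. A whole sweep satisfies one inequality with a free comparison point. Evaluating it at the current iterate gives descent and the rate, and its limit gives stationarity by definition. No subdifferential calculus or theory of proximal mappings is needed. The argument yields Fréchet stationarity for all Legendre kernels, which the original paper obtains for Euclidean kernels by a second proof. We also make explicit three conditions used in the original argument and show that the theorem is false if any one is omitted.

## 1 Introduction

Consider the block-structured composite problem

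$$
(P):\qquad \min_{x\in\mathbb R^n}F(x)=f(x)+g(x),\qquad g(x)=\sum_{i=1}^m g_i(x_i),
$$

where $x=(x_1,\dots,x_m)$ with $x_i\in\mathbb R^{n_i}$. The function $f$ is continuously differentiable, each $g_i:\mathbb R^{n_i}\to(-\infty,\infty]$ is proper and lower semicontinuous (lsc), and $v(P):=\inf F>-\infty$. None of these functions need be convex, and $\nabla f$ need not be Lipschitz continuous.

Wang, Yuan, Zeng, Zhang and Zhou [16] proposed a Bregman block coordinate proximal gradient (BCPG) method for $(P)$. Their main result, [16, Theorem 4.3], asserts monotonicity of the objective values, summability of the Bregman steps, a rate for the smallest step, and limiting stationarity of accumulation points.

The proof in [16] uses three conditions that its statement does not list:

- The stepsizes stay away from their upper limit. This enters through the constant $C>0$ in that proof.
- The stepsizes stay away from zero. This enters when the factor $1/\lambda_k$ is discarded.
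- The accumulation point is interior to the domain of the kernels. This enters when continuity of their gradients is invoked.

Read without any one of these conditions, the theorem is false. We prove all four assertions under these conditions and add no others.

This note has two contributions. (i) We derive the theorem from a single inequality, without forming a subgradient at any iterate. The same proof gives [16, Theorem 5.1] and extends it to all Legendre kernels. (ii) We justify the three conditions by counterexamples.

Section 2 compares the known proofs, and Section 3 fixes notation. The proof is in Section 4. Sections 5 and 6 contain consequences and examples, on which it does not depend.

## 2 Related Work

The Bregman descent inequality comes from [2, 9], and its use for nonconvex problems from [4]. Deducing sufficient decrease from it is standard. The known proofs differ in how they reach stationarity.

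*Through subgradients.* Following the pattern of [3], the proof in [16] writes an optimality condition for each block, combines these by a product rule [14, Proposition 10.5], and appeals to outer semicontinuity of $\partial g$. Ahookhosh, Hien, Gillis and Patrinos [1] allow nonseparable kernels. Their subgradient estimate assumes bounded iterates and gradients that are Lipschitz on bounded sets.

*Through proximal mappings.* The shortest complete argument we know for general nonconvex $g$ is that of Pauwels [10, Lemma 3 and Theorem 4], for one block and the Euclidean kernel. It proves descent, proves separately that the proximal mapping has closed graph, and then applies Fermat's rule and a sum rule. The proof of [16, Theorem 5.1] is similar and relies on [14, Theorem 1.25]. Recent one-block results on proximal or Fréchet stationarity appear in [8, 17].

*Through majorization.* Razaviyayn, Hong and Luo [12, Theorem 1] pass to the limit in an upper bound for the next objective value. Their cyclic result [12, Theorem 2] assumes continuous surrogates and uniqueness of subproblem solutions, and treats the blocks in turn. Hien et al. [7, Theorem 4.1] allow extrapolation, but use convex surrogates for the $g_i$, strongly convex kernels and bounded iterates. They too require an interior accumulation point.

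We borrow the limiting argument from [12, Theorem 1], and the stacking of a sweep's partial gradients from the proof of [16, Theorem 5.1]. We also need a known consistency property of Bregman distances, cf. [15, Theorem 2.4]. We prove the required case by a segment argument related to that in [12, Theorem 2]. Our contribution is to combine these ideas so that the other steps and assumptions listed above are unnecessary for the BCPG method.

## 3 Notation and Preliminaries

**Definition 3.1.** Let $g(x)<\infty$. A vector $\xi$ belongs to the *Fréchet subdifferential* $\partial^Fg(x)$ if

$$
g(u)\ge g(x)+\langle \xi,u-x\rangle+o(\|u-x\|)\qquad\text{as }u\to x.
$$

The *limiting subdifferential* $\partial g(x)$ consists of the limits of vectors $\xi^j\in\partial^Fg(y^j)$ with $y^j\to x$ and $g(y^j)\to g(x)$. A point $x$ is *stationary* if $-\nabla f(x)\in\partial g(x)$, and *strongly stationary* if $-\nabla f(x)\in\partial^Fg(x)$.

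Constant sequences show that $\partial^Fg(x)\subset\partial g(x)$. The definition in [16] omits the requirement $g(y^j)\to g(x)$. Everything below holds for either version.

**Definition 3.2.** A proper lsc convex function $h_i$ is *Legendre* if it is differentiable and strictly convex on $U_i:=\operatorname{int}\operatorname{dom}h_i\ne\emptyset$, and $\|\nabla h_i\|\to\infty$ at the boundary of $U_i$. Its *Bregman distance* is

$$
D_{h_i}(u_i,x_i)=h_i(u_i)-h_i(x_i)-\langle\nabla h_i(x_i),u_i-x_i\rangle,\qquad x_i\in U_i.
$$

Fix Legendre functions $h_1,\dots,h_m$, and put

$$
U=U_1\times\cdots\times U_m,\qquad D(u,x)=\sum_{i=1}^mD_{h_i}(u_i,x_i).
$$

The set $U$ is open and convex. We use three properties of $D$ on $U\times U$:

- **(D1)** $D(\cdot,x)$ is convex, vanishes at $x$, and is positive elsewhere.
- **(D2)** $D(u,x)=o(\|u-x\|)$ as $u\to x$, for fixed $x$.
- **(D3)** $D$ is continuous.

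The first follows from strict convexity, and the second is differentiability. The third holds because a differentiable convex function on an open convex set has a continuous gradient [13, Corollary 25.5.1].

We abbreviate $(y_1,\dots,y_{i-1},x_i,\dots,x_m)$ as $(y_{<i},x_{\ge i})$, and define $(y_{\le i},x_{>i})$ likewise.

## 4 Bregman-distance-based BCPG

### 4.1 Per-block Lipschitz-like condition

Throughout we assume the following condition from [16].

**Definition 4.1.** The *per-block Lipschitz-like condition* holds with constants $L_i>0$ if, for every $i$ and all fixed $x_j\in U_j$ $(j\ne i)$, the function $x_i\mapsto L_ih_i(x_i)-f(x)$ is convex on $U_i$. We write $L=\max_iL_i$.

### 4.2 Algorithm

**Algorithm 1 (cyclic Bregman BCPG [16]).** Take $x^0\in U$ with $F(x^0)<\infty$. For $k=0,1,\dots$, choose $\lambda_k\in(0,1/L)$. Then, for $i=1,\dots,m$, set $v_i^k=\nabla_if(x^{k+1}_{<i},x^k_{\ge i})$ and choose

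$$
x_i^{k+1}\in\operatorname*{argmin}_{u_i}\Big\{g_i(u_i)+\langle v_i^k,u_i-x_i^k\rangle+\frac1{\lambda_k}D_{h_i}(u_i,x_i^k)\Big\}.\tag{4.1}
$$

As in [16], the subproblems are assumed solvable, with solutions in $U_i$. The solutions need not be unique. A run starting outside $\operatorname{dom}g$ is covered by counting from $x^1$.

### 4.3 Convergence

Set

$$
d_k=D(x^{k+1},x^k),\qquad c_k=\frac1{\lambda_k}-L>0,\qquad C=\inf_kc_k,\qquad \lambda=\inf_k\lambda_k.
$$

Both $C$ and $\lambda$ are positive for every constant stepsize in $(0,1/L)$.

**Theorem 4.2.** *Every sequence generated by Algorithm 1 has the following properties.*

1. *The values $F(x^k)$ are nonincreasing.*
2. *We have $\sum_kc_kd_k\le F(x^0)-v(P)$. Thus, if $C>0$, then $\sum_kd_k<\infty$ and $d_k\to0$.*
3. *If $C>0$, then for all $N\ge1$,*
$$
\min_{0\le k<N}d_k\le\frac{F(x^0)-v(P)}{CN}.
$$
4. *If $C>0$ and $\lambda>0$, every accumulation point $\bar x\in U$ is strongly stationary, and hence stationary.*

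**Proof.** The gradient inequality for the convex function in Definition 4.1 reads

$$
f(x^{k+1}_{\le i},x^k_{>i})\le f(x^{k+1}_{<i},x^k_{\ge i})+\langle v_i^k,x_i^{k+1}-x_i^k\rangle+L_iD_{h_i}(x_i^{k+1},x_i^k).\tag{4.2}
$$

For any $u\in U$, minimality in (4.1) gives

$$
g_i(x_i^{k+1})+\frac1{\lambda_k}D_{h_i}(x_i^{k+1},x_i^k)\le g_i(u_i)+\langle v_i^k,u_i-x_i^{k+1}\rangle+\frac1{\lambda_k}D_{h_i}(u_i,x_i^k).\tag{4.3}
$$

Add these and sum over $i$. The values of $f$ telescope, so with $v^k=(v_1^k,\dots,v_m^k)$,

$$
\boxed{F(x^{k+1})+c_kd_k\le f(x^k)+g(u)+\langle v^k,u-x^k\rangle+\frac1{\lambda_k}D(u,x^k)\quad\text{for all }u\in U.}\tag{4.4}
$$

*Items 1–3.* At $u=x^k$, this says $F(x^{k+1})+c_kd_k\le F(x^k)$. Summing gives $\sum_{k<N}c_kd_k\le F(x^0)-v(P)$, and the three items follow.

*Item 4.* Let $x^k\to\bar x$ along an infinite index set $K$. We claim that also $x^{k+1}\to\bar x$ along $K$. Take any closed ball $B\subset U$ of positive radius centered at $\bar x$, and let $S$ be its boundary. By (D1), (D3) and compactness of $S$, there is $\delta>0$ such that $D(\cdot,x^k)\ge\delta$ on $S$ for all large $k\in K$. On the segment $[x^k,x^{k+1}]$, convexity gives $D(\cdot,x^k)\le d_k$, and $d_k\to0$. So for large $k\in K$ the segment starts in $B$ and misses $S$. Hence $x^{k+1}\in B$, which proves the claim.

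Every point $(x^{k+1}_{<i},x^k_{\ge i})$ therefore tends to $\bar x$ along $K$, and $v^k\to\nabla f(\bar x)$. Fix $u$ in (4.4), drop $c_kd_k$, and bound $1/\lambda_k$ by $1/\lambda$. Since $F$ is lsc, the lower limit along $K$ gives, after cancelling $f(\bar x)$,

$$
g(\bar x)\le g(u)+\langle\nabla f(\bar x),u-\bar x\rangle+\frac1\lambda D(u,\bar x)\qquad\text{for all }u\in U.\tag{4.5}
$$

Taking $u=x^0$ shows that $g(\bar x)<\infty$. By (D2), inequality (4.5) is the condition defining $-\nabla f(\bar x)\in\partial^Fg(\bar x)$. ∎

**Remark 4.3.** In (4.4), $g$ is evaluated at a moving point only on the smaller side, so lower semicontinuity suffices to take the limit. This removes the optimality conditions at the iterates, the sum and product rules, and the closed-graph results. It also removes the usual preliminary proof that the values of $g$ converge. Since the blocks are summed first, one limit handles all of them, without induction or further subsequences.

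**Remark 4.4.** The proof in [16] infers $\|x^{k+1}-x^k\|\to0$ from $d_k\to0$ and strict convexity. That implication fails in general: for $h=-\log$, we have $D_h(k+1,k)\to0$. The segment argument supplies the local statement that is needed. Also, the denominator $CN$ in item 3 is the one derived in the proof in [16]. The denominator $N^2$, which appears in the statement in our copy, is ruled out by Example 6.1.

## 5 Improved convergence results

### 5.1 Strong stationarity

**Corollary 5.1.** *Suppose that $C,\lambda>0$ and $\operatorname{dom}g\subset U$. Then every accumulation point $\bar x$ is strongly stationary, and $F(x^k)\to F(\bar x)$.*

**Proof.** Monotonicity and lower semicontinuity give $F(\bar x)\le\lim_kF(x^k)<\infty$. Hence $\bar x\in U$, and item 4 applies. Taking $u=\bar x$ in (4.4) and passing to the limit along $K$ gives $\lim_kF(x^k)\le F(\bar x)$. ∎

The domain condition is automatic when the kernels are finite everywhere. The choice $h_i=\frac12\|\cdot\|^2$ recovers [16, Theorem 5.1].

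### 5.2 Larger stepsizes

The enlarged stepsize range of [16, Remark 4.4] follows in the same way. Let $\alpha_i$ be the symmetry coefficient of [2], namely the infimum of $D_{h_i}(u,w)/D_{h_i}(w,u)$ over distinct $u,w\in U_i$.

**Proposition 5.2.** *If every $g_i$ is convex, Theorem 4.2 holds for $0<\lambda_k<\min_i(1+\alpha_i)/L_i$, with $c_k$ replaced by $c_k'=\min_i\{(1+\alpha_i)/\lambda_k-L_i\}$ and $C$ by $\inf_kc_k'$.*

**Proof.** Write $p=x_i^{k+1}$. The objective of (4.1) equals $\varphi+\lambda_k^{-1}D_{h_i}(\cdot,p)$, where $\varphi$ is $g_i$ plus an affine function. Compare $p$ with $p+t(u_i-p)$ and let $t\downarrow0$. Convexity and (D2) give

$$
\varphi(p)\le(1-t)\varphi(p)+t\varphi(u_i)+o(t),
$$

so $\varphi(p)\le\varphi(u_i)$. We may therefore subtract $\lambda_k^{-1}D_{h_i}(u_i,p)$ from the right side of (4.3). Taking $u=x^k$, adding (4.2) and summing gives $F(x^{k+1})+c_k'd_k\le F(x^k)$, which proves items 1–3. Item 4 follows as before, because (4.4) holds for all positive stepsizes and $c_kd_k\ge-Ld_k\to0$. ∎

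## 6 Examples

Each counterexample to stationarity below violates exactly one of the conditions $\lambda>0$, $C>0$ and $\bar x\in U$.

**Example 6.1 (vanishing stepsizes, and the rate).** Let $m=n=1$, $f=0$, $g(x)=|x|$, $h_1(x)=x^2/2$ and $L=1/2$. For $x^k\ge0$, the update is $x^{k+1}=\max\{x^k-\lambda_k,0\}$.

With $x^0=2$ and $\lambda_k=2^{-k-1}$, the iterates converge to the nonstationary point $1$.

With $x^0=N$ and $\lambda_k=1$, we have $F(x^0)-v(P)=N$ and $d_k=1/2$ for all $k<N$. Thus the bound in item 3 is sharp up to a constant factor.

**Example 6.2 (stepsizes approaching $1/L$).** When $C=0$, the method can cycle, as exact coordinate minimization does in Powell's examples [11]. Take three blocks $x_1=(\sigma,a)$, $x_2=z$, $x_3=(\tau,b)$, with $h_i=\frac12\|\cdot\|^2$. For $k\ge0$, put

$$
p^k=((-1)^k,\,2\cdot4^{-k}),\qquad q^k=((-1)^k,\,4^{-k}).
$$

Let $X$ and $Y$ be the closures of $\{p^k\}$ and $\{q^k\}$, with indicator functions $\iota_X$ and $\iota_Y$. Define

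$$
\begin{aligned}
f(x)&=\tfrac12\|x\|^2-ab+z(\sigma+\tau),\\
g(x)&=a^2+z^2+b^2-\tfrac12\|x\|^2+\iota_X(x_1)+\iota_Y(x_3).
\end{aligned}
$$

Then $g$ is lsc and block separable, and $F$ attains its minimum. Each $h_i-f$ is affine in block $i$. We may thus take $L_i=1$, and (4.1) minimizes $F+\frac{c_k}2\|u_i-x_i^k\|^2$ over that block.

Choose $c_k=16^{-k-2}$, that is, $\lambda_k=1/(1+c_k)$, and start at $(p^0,0,q^0)$. We check inductively that $x^k=(p^k,0,q^k)$.

- In block 1, $F$ equals $(a-2\cdot4^{-k-1})^2$ plus a constant. The square vanishes at $p^{k+1}$ and is at least $9c_k$ elsewhere on $X$. The proximal term at $p^{k+1}$ is at most $4c_k$, so $p^{k+1}$ is selected.
- In block 2, we now have $\sigma+\tau=0$, so $z$ remains $0$.
- In block 3, $F$ equals $(b-4^{-k-1})^2$ plus a constant, and the same bounds select $q^{k+1}$.

Hence $d_k\ge4$ for every $k$, so summability and decay both fail. At the accumulation point $((1,0),0,(1,0))$, the $z$-component of $\nabla f$ is $2$, while that of every limiting subgradient of $g$ is $0$. Stationarity fails as well.

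**Example 6.3 (a boundary limit).** Let $m=1$, $n=2$, $f=0$, $h_1(s,t)=-\log s+t^2/2$, $L=1/2$ and $\lambda_k=1$. Define

$$
g(s,t)=\begin{cases}1+|s|,&s\ne0,\\ \sin t,&s=0.\end{cases}
$$

This function is lsc and attains its minimum. The update is $1/s^{k+1}=1/s^k+1$ and $t^{k+1}=t^k$, so the iterates starting at $(1,0)$ converge to the origin.

Every Fréchet subgradient equals $(\pm1,0)$ where $s\ne0$, and has second component $\cos t$ where $s=0$. Therefore $0\notin\partial g(0,0)$. The same holds if the constraint $s\ge0$ is added to $g$. For more on the boundary behavior of Bregman methods, including positive results under further assumptions, see [5, 6].

## 7 Conclusion and Future Work

Both convergence theorems of [16] follow from inequality (4.4), by one substitution and one limit. The only auxiliary step is the segment argument, which shows that a sweep starting near an interior accumulation point eventually ends near it. It would be useful to know which conditions on $g$ and the kernels permit an equally direct argument at the boundary.
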